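# A Dynamic Matrix Rank Problem: Submatrices of the Tutte Matrix in Deterministic Subquadratic Amortized Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. Its *Tutte matrix* $T$ is the skew-symmetric $V\times V$ matrix with independent indeterminates $\pm z_e$ in the positions of the edges and zeros elsewhere. Let $S=T[R,C]$, where $R,C\subseteq V$. A row of $S$ is *avoidable* if it can be deleted without lowering the rank. An *update* inserts or deletes one edge of $G$, one element of $R$, or one element of $C$. We want the rank and the avoidable rows after every update.

Berdan [3], building on the perturbation method of Geelen [11], computes $rank(S)$ in $O(n^4)$ arithmetic operations. Each of his iterations changes the value of one indeterminate and recomputes the rank and avoidable rows of the evaluated matrix in $O(n^2)$ amortized operations. He suggests that an iteration is unlikely to cost less, given the number of entries. We show that the rank and avoidable rows of the symbolic matrix itself can be kept up to date in less time than this.

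**Theorem 1.1** *There is a deterministic algorithm that, given $S=T[R,C]$ and $t$ updates arriving one at a time, runs in total time $O((n+t)\,n^{1.9992})$. Initially and after each update it reports $rank(S)$, the set of avoidable rows, and values $z_e\in\{0,1\}$ that attain the rank.*

Time is measured on a random access machine with $O(\log n)$-bit words. The algorithm maintains an optimal path-matching explicitly. Taking $R=C=V$ gives the following.

**Corollary 1.2** *A maximum matching of a general graph, and the set of vertices missed by some maximum matching, can be maintained deterministically under edge insertions and deletions in $O(n^{1.9992})$ amortized time, after $O(n^{2.9992})$ preprocessing.*

The size of a maximum matching can be maintained in subquadratic time by substituting random values into $T$; see Sankowski [17] and the improvements in [6,7]. Those algorithms may err, and they do not report the edges of a matching. The recent static algorithms [14,15] are randomized, and recomputation takes quadratic time on a dense graph in any case. We know of no published deterministic algorithm that maintains even the size of a maximum matching of a general graph in time $O(n^{2-\epsilon})$. The closest result is that of van den Brand and Karczmarz [5], who achieve such a bound for reachability and distances in digraphs.

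For an arbitrary submatrix, Theorem 1.1 also improves the static problem, which Cunningham and Geelen [9] showed to be polynomial. Pap's even factor algorithm [16] solves it in $O(n^4)$ time and Babenko's [2] in $O(n^3\log n)$. Harvey [12] attains the matrix multiplication bound using randomization. The case $t=0$ of Theorem 1.1 is deterministic and truly subcubic. We also obtain the following for sparse graphs, where $\tilde O$ hides powers of $\log n$.

**Theorem 1.3** *If $G$ has $m$ edges, then $rank(S)$ can be found deterministically in time $\tilde O(n(n+m))$.*

The update bounds are amortized, and we have not optimized the exponent. We do not treat mixed matrices with non-zero constant entries. Theorem 1.1 uses fast matrix multiplication, which appears unavoidable even for bipartite matching; see [1].

The proof has three parts. Section 3 gives an augmenting search that runs in nearly linear time in the number of edges shown to it. It contracts odd cycles as in Edmonds [10] and Pap [16], but leaves the current solution unchanged until the end. Section 4 shows that the search needs only a subquadratic number of stored edges and a few *rounds*, each of which deals with all entries that currently violate optimality. The hierarchy used there was suggested by the expander hierarchy of [4], although ours is learned from earlier searches.

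Sections 5 and 6 carry out a round without reading the matrix. From [5] we take the ideas of counting short walks exactly and setting congested vertices aside. From [13] we take the method of finding witnesses. The new difficulty is that a walk can go around an odd cycle and come out where no augmentation can.

## 2 Factors and States

We may assume $V=R\cup C$. An *arc* $u\to w$ is a pair with $u\in R$, $w\in C$ and $uw\in E$; it is a non-zero entry of $S$. A *factor* is a set of arcs with distinct tails, distinct heads and no directed odd cycle. The following is the path-matching theorem of [9]; see also [3, Theorem 3.4].

**Theorem 2.1** *A square submatrix $S[R',C']$ is non-singular if and only if some factor has tail set $R'$ and head set $C'$.* ■

Hence $rank(S)$ is the largest size of a factor, and a row is avoidable exactly when some maximum factor misses it. An even cycle can be replaced by 2-cycles, so we assume that factors consist of paths and 2-cycles. Setting $z_e=1$ on the edges of such a factor and $z_e=0$ elsewhere makes its submatrix triangular with diagonal entries $\pm1$. Thus a maximum factor provides the values required in Theorem 1.1.

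A *state* for a factor $M$ consists of sets $Y_r\subseteq R$ and $Y_c\subseteq C$, and a partition of $Y_r\cap Y_c$ into odd sets called *blocks*, such that

$$|M|=|R\setminus Y_r|+|C\setminus Y_c|+\sum_B(|B|-1). \tag{1}$$

We write $L=Y_r\setminus Y_c$, $U=Y_c\setminus Y_r$ and $X=V\setminus(Y_r\cup Y_c)$. An arc from $Y_r$ to $Y_c$ is *exposed* unless its ends lie in one block. Let $M'[B]$ denote the set of arcs of $M'$ inside $B$.

**Lemma 2.2** *Let $M'$ be a factor with $e$ exposed arcs. Then $|M|-|M'|+e$ is the sum of the following non-negative numbers:*

*i) the number of rows in $R\setminus Y_r$ and columns in $C\setminus Y_c$ missed by $M'$;*

*ii) the number of arcs of $M'$ from $R\setminus Y_r$ to $C\setminus Y_c$;*

*iii) the numbers $|B|-1-|M'[B]|$, one for each block $B$.*

**Proof:** An arc that is neither exposed nor inside a block has its tail outside $Y_r$ or its head outside $Y_c$. Count these arcs by inclusion and exclusion, and compare with (1). The numbers in iii) are non-negative because $M'$ has no odd cycle. ■

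## 3 A Search in Nearly Linear Time

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching.

**Theorem 3.1** *There is a procedure that starts from a factor $M$ and is offered edges one at a time. Let $H$ consist of the edges of $M$ and those offered so far. Initially and after each offer, the procedure either stops with a factor of size $|M|+1$ or holds a state with the following properties.*

*i) No arc of $H$ is exposed, and each vertex of $X\cap C$ is joined to $Y_r$ by an edge of $M$.*

*ii) In a known subgraph $H_*\subseteq H$ with $O(n)$ edges, which contains $M$, every block is factor-critical and every row of $Y_r$ is missed by a factor of size $|M|$.*

*iii) Over time, $Y_r$ and $L$ grow and $U$ shrinks. The vertices of a block remain in a common block until they all enter $L$.*

*The total time for $m$ offers is $\tilde O(n+m)$.*

We call one run of this procedure a *search*. By Lemma 2.2, $Y_r$ is the set of avoidable rows for every graph between $H_*$ and $H$. Theorem 1.3 follows by running at most $n+1$ searches and offering all edges to each.

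### 3.1 The Procedure

We work in a graph in which some disjoint factor-critical subsets of $R\cap C$ are contracted. Let $v^+$ and $v^-$ denote the successor and predecessor of $v$ in $M$, when they exist.

Each vertex has a row and a column, and each of these may be *reached*. At the start we reach the rows of $R$ that have no successor, and the columns of vertices outside $C$. A vertex is *even* if only its row is reached, *odd* if only its column is, *full* if both are, and *unreached* otherwise. After expansion, the even vertices are the blocks, and the other three kinds form $X$, $L$ and $U$ respectively.

A *step* $u\to w$ is possible along an edge $uw$ if row $u$ is reached and column $w$ is not. It reaches column $w$ and row $w^-$. If $w^-$ does not exist, the search stops. Thus row $v$ is reached if and only if column $v^+$ is.

We keep a set $K$ of edges, initially those of $M$. To *settle* is to make steps along edges of $K$ until none is possible. Afterwards the following holds.

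(A) Every $K$-neighbour of an even vertex is odd. Every $K$-neighbour of a full vertex is odd or full.

The search is a sequence of *events*. Event 0 settles. Each later event takes an offered edge on which a step $u\to w$ is possible. The even vertices will be arranged below in trees, and each tree will have a date.

1. If $u$ and $w$ are even and in the same tree, we contract a cycle as described below.
2. Otherwise we make the step $u\to w$, settle, add $uw$ to $K$, and settle again. If both ends are even, we first name them so that the date of the tree of $u$ is at most that of the tree of $w$.

The second settling has an effect only if both ends were even. It then begins with the step $w\to u$ from the now full vertex $w$, and we regard it as a separate event.

Consider what happens after the step $u\to w$. If $w$ is even, the row of the odd vertex $w^-$ is reached. Every further step then goes from a formerly odd vertex to an even one; we call this *spreading*. If $w$ is unreached and lies on a 2-cycle, then $w$ becomes odd, its partner becomes even, and the event ends.

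If $w$ is unreached and lies on a path of $M$, then $w,w^-,w^{--},\dots$ become odd and even in turn for as long as they are unreached. We call this a *run*. If it ends with an odd vertex $y$ whose predecessor was already odd, then spreading starts from $y^-$. Event 0 consists of runs that begin at the ends of paths.

The *date* of an even or odd vertex is the number of the event that first reached it. Vertices outside $C$ have date $-1$. By the description above, each odd vertex $x$ is of one of three kinds.

- A *pair vertex* lies on a 2-cycle. Its $K$-neighbours are $x^+=x^-$, which has the date of $x$, and the tail of the step into $x$, whose row was reached in an earlier event.
- An *inner vertex* was reached from $x^+$ in a run. Its $K$-neighbours are $x^+$ and $x^-$. The vertex $x^+$ is even. Both $x^+$ and, if it is even, $x^-$ have the date of $x$.
- A *leader* began a run or lies outside $C$. If $x^+$ is even, its date is larger than that of $x$. If $x^-$ is even, it has the date of $x$. The only other possible $K$-neighbour is the tail of the step into $x$, whose row was reached in an earlier event.

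Let $v$ be even. If $v^-$ is a pair vertex or an inner vertex, and its other $K$-neighbour is even, then that neighbour is the *parent* of $v$. Passing to the parent either lowers the date, or keeps it and moves backward along a path of $M$. So the even vertices form rooted trees. The *date of a tree* is that of its root. An even vertex on a path of $M$ has the date of its tree.

In case 1, let $z$ be the nearest common ancestor of $u$ and $w$. The two tree paths to $z$, with their intervening odd vertices and the edge $uw$, form an odd cycle $Z$. The odd vertices of $Z$ have all their $K$-neighbours in $Z$. Hence $M$ has $|Z|-1$ arcs inside $Z$. They form 2-cycles and a path from $z$ to an even vertex $z'$, which has the same date as $z$. Every other reached row of $Z$ was reached by a step inside $Z$.

We contract $Z$ to an even vertex whose row counts as reached when that of $z'$ was. The steps inside $Z$ are discarded. Property (A) and the descriptions of the three kinds of odd vertex remain true.

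### 3.2 Switching Along a Chain

Every step is the last of a unique *chain* of steps $r_0\to c_1,\ r_1\to c_2,\ \dots,\ r_{k-1}\to c_k$, where $r_0$ has no successor and $r_i=c_i^-$. We also call this the chain of the row $c_k^-$. To *switch* is to add these steps to $M$ and remove the arcs of $M$ entering $c_1,\dots,c_k$.

**Lemma 3.2** *Switching along a chain gives a factor of the contracted graph.*

**Proof:** The resulting set $F$ has distinct tails and distinct heads. We exclude odd cycles by induction on the events. In event 0, switching only creates 2-cycles.

When $Z$ is contracted, $F$ has $|Z|-1$ arcs inside $Z$, each joining an even vertex and an odd one. The one path that they form has even ends. So contraction preserves the parity of cycles. It also turns $F$ into the set obtained from the contracted chain.

Now suppose the last step of the chain belongs to an event beginning with $u\to w$, and let $\Gamma$ be an odd cycle of $F$. By induction, $\Gamma$ contains a step of this event. We classify vertices as they were before the event, except that newly reached vertices are even or odd as first reached.

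By (A), the $F$-predecessor of a full vertex is full. The successor of a vertex that is still unreached after the event is also unreached. Hence all vertices of $\Gamma$ are even or odd. Every arc of $F$ between such vertices joins an even vertex and an odd one, with two possible exceptions.

The first is the arc $y^-\to y$ of $M$ at the end of a run. Either switching removes it, or the chain ends inside the run. In the latter case the arc leads along a path to a row with no successor in $F$. So it is not on $\Gamma$.

The second is $u\to w$ when both ends are even. Let $d$ be the date of the tree of $w$. Let $\Lambda$ be the union of this tree and all trees of date larger than $d$. Then $u\notin\Lambda$. We make two observations.

*No row of $\Lambda$ is on the chain of $u$.* Trace that chain backward. From an even vertex $v$ we pass to the tail of the step into $v^+$. We stay in the same tree if $v^+$ is inner, or if it is a pair vertex and that tail is even. Otherwise $v$ is a root or lies on a path, so it has the date of its tree. All earlier rows of the chain were then reached in earlier events, and the even ones lie in trees of date less than $d$.

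*Spreading from $w$ reaches only columns in the tree of $w$ or in trees of date less than $d$.* It can leave a tree only from a root $v$ for which $v^-$ is a leader. The other even $K$-neighbours of $v^-$ have smaller dates than $v$.

Let $v\in\Lambda$ lie on $\Gamma$. By the first observation, $\Gamma$ continues to $x=v^+$. If $x$ is a pair vertex or an inner vertex, the next vertex is in the tree of $v$. If $x$ is a leader, its date is at least $d$, and $x^+$, if even, is the root of a tree of larger date. By the second observation, the arc $x\to x^+$ has not been removed. So the next vertex is again in $\Lambda$. Thus $\Gamma$ cannot return from $w$ to $u$, a contradiction. ■

**Proof of Theorem 3.1:** In the contracted graph, every unreached row of $R$ and every reached column of $C$ belongs to an arc of $M$. Each arc of $M$ is counted exactly once in this way. Expanding gives (1).

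A factor of the contracted graph expands to a factor of $G$. Indeed, suppose it enters a contracted set at $c$ and leaves at $r$, where a missing end is chosen freely. The matchings of this set that miss only $c$ and only $r$ give an even path from $c$ to $r$ and a perfect matching of the rest. They are found by unwinding the contracted cycles, as in [10]. Lemma 3.2 now gives the larger factor when the search stops. It also gives ii), where $H_*$ consists of $M$ and the edges that began events. There are $O(n)$ events, since each reaches a column or contracts a cycle. Properties i) and iii) follow from the construction.

An arc can become exposed only when one of its ends enters $Y_r$. So each offered edge is examined at most three times. To compare two even vertices, we climb from them alternately. If the climbs meet, the cost is proportional to the length of the cycle that is contracted. If not, all vertices visited become full or the search stops. The time bound follows. ■

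## 4 Few Rounds Are Enough

From now on $n$ is large, rounding is ignored, and

$$p=n^{1/1200},\qquad h=p^6,\qquad g=n/h^4,\qquad f=n/h^9,\qquad b=n^{0.638}. \tag{2}$$

A *round* is a sequence of offers such that every arc of $G$ is unexposed in at least one of the states from its start to its end. By Theorem 3.1 iii), the times at which an arc is exposed form at most two intervals. Hence:

(B) In one search, an arc is exposed at the start of at most two rounds.

An *epoch* is a sequence of at most $p^2$ edge updates.

**Theorem 4.1** *Given a maximum factor at the start of an epoch, we can maintain a maximum factor and the avoidable rows using $\tilde O(p^5)$ rounds per update, and $\tilde O(pn^2)$ other work for the whole epoch.*

An edge update changes the rank by at most two. After removing any deleted arcs from $M$, we therefore need at most three searches. The issue is how to recognize that a search can end.

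### 4.1 Labels and Cells

Call a block *heavy* if it has more than $n/p^2$ vertices, and *light* otherwise. Heavy blocks have names. A newly formed heavy block inherits the name of its largest part, if that part has one. The *status* of a vertex is $U$, $X$, $L$, "light", or the name of its heavy block. It changes $O(\log n)$ times in a search.

Rows and columns of a heavy block are *labelled* with its name. Any other row has label 1 if it is in $Y_r$, and 0 if not. Any other column has label 0 if it is in $Y_c$, and 1 if not. An arc is *balanced* if its row and column have the same label or lie in the same light block. An arc is exposed exactly when it is unbalanced, its row label is not 0, and its column label is not 1.

**Lemma 4.2** *A factor $M'$ with $|M'|\ge|M|-k$ and with $e$ exposed arcs has at most $2k+2p^2+3e$ unbalanced arcs.*

**Proof:** Give weight 1 to rows labelled 0 and columns labelled 1. Give weight $1/2$ to rows and columns of heavy blocks, and weight 0 to the rest. Let the *slack* of an arc be the sum of its two weights minus 1, with 1 added if it lies in a light block. There are at most $p^2$ heavy blocks, so by (1) the total slack of $M'$ is at most $k+p^2$. Balanced arcs have slack 0, exposed arcs at least $-1$, and all others at least $1/2$. ■

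We keep *levels* $\ell=0,\dots,\lceil\log_2n\rceil$. Each level has a set of *wild* vertices, a set of *recorded* pairs of vertices, and a partition into *cells* of the rows and columns of the vertices that are not wild. At the start of an epoch each level has one cell, and nothing is wild or recorded. An arc is *near* at a level if it has a wild end, its ends are a recorded pair, or its row and column share a cell. Otherwise it is *far*.

Let $\Delta=n/p$. Each level *stores* all near arcs of the first two kinds. For each row and each column, it also stores $\Delta$ of its arcs inside its cell, or all of them if there are fewer. These lists can be corrected in $O(n)$ time after an update. The edges of the stored arcs are offered at the start of every search and whenever they change.

**Lemma 4.3** *Suppose that at some level, every cell has a label shared by all but at most $\Delta/2$ of its members. Then no arc that is near at this level is exposed.*

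**Proof:** An exposed near arc $u\to w$ is not stored. So it lies in a cell, and the lists of $u$ and $w$ both have $\Delta$ arcs. Let $\lambda$ be the common label of the cell.

Suppose $\lambda$ is neither 0 nor the label of $w$. The list of $w$ contains an arc whose row has label $\lambda$ and which is not inside a light block. This arc is exposed. Otherwise $\lambda$ is neither 1 nor the label of $u$, and the list of $u$ contains an exposed arc in the same way. Both cases contradict Theorem 3.1 i). ■

### 4.2 Learning From a Long Search

**Proof of Theorem 4.1:** Let $J=8p\log_2(2n)$ and $r=50Jp^2$. We perform rounds in *windows* of $r$ rounds. A vertex is *stable* in a window if its status does not change. A window is *quiet* if at most $n/p^2$ vertices are unstable. A search has only $\tilde O(p^2)$ windows that are not quiet.

After a quiet window, call a cell *split* if more than $\Delta/4$ of its stable members lack the label most frequent among them. If no cell at any level is split, we end the search. Otherwise we *refine* the lowest level that has a split cell, as follows. The unstable vertices become wild, all pairs inside the current light blocks are recorded, and every cell is divided according to labels. We then recompute the stored arcs in $O(n^2)$ time.

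A refinement at least halves the cell sizes of $\Delta/4$ rows and columns. So each level is refined at most $J$ times in an epoch, and it stores $\tilde O(n^2/p)$ arcs. The stated bounds on rounds and on other work follow.

It remains to justify ending the search. If a level has no split cell after a quiet window, then Lemma 4.3 applies to it throughout that window.

Let $M'$ be a maximum factor of any graph occurring in the epoch. Let $y_\ell$ be the largest number of its arcs that are far at level $\ell$ at any one time. Clearly $y_0\le n$. Consider a window after which level $\ell\ge1$ is refined. Deleting at most $2p^2$ arcs from $M'$ gives a factor $M''$ of the current graph, with $|M''|\ge|M|-4p^2$.

Level $\ell-1$ has no split cell, so every exposed arc is far at that level. By (B), at the start of some round in the window $M''$ has at most $2y_{\ell-1}/r$ exposed arcs. An arc that the refinement makes far is unbalanced throughout the window. Lemma 4.2 therefore shows that at most $12p^2+6y_{\ell-1}/r$ arcs of $M'$ become far. Summing over the refinements,

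$$y_\ell\le 12Jp^2+y_{\ell-1}/2.$$

At the top level this gives $y_\ell\le24Jp^2+1<r/2$.

Suppose we end the search, but $M$ is not maximum or some row outside the final $Y_r$ is avoidable. By Lemma 2.2, some maximum factor has an exposed arc at the start of each round of the last window. These arcs are far at the top level, and by (B) there are at least $r/2$ of them. This is a contradiction. The rows of $Y_r$ are avoidable by Theorem 3.1 ii). ■

## 5 Blocks and Templates

A *phase* is a sequence of at most $b$ edge updates. Let $G_0$ be the graph at its start, and let $M_0$ be a maximum factor of $G_0$. Until Section 7 we assume that $M_0$ misses at most $2b+1$ rows. Write $s(v)$ for the successor of $v$ in $M_0$. A vertex is *touched* if it is an end of an edge updated so far in the phase.

Our aim is to generate $Y_r$ by short walks that pass from a row $u$ to a row $v$ whenever $u\to s(v)$ is an arc. Such a walk can escape from $Y_r$ at every block, and there may be too many blocks to correct for them one by one. We therefore learn the small blocks and step over them.

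### 5.1 Required Results

An *entry* of a block $B$ is a vertex of $B$ with no $M_0$-predecessor in $B$. An *exit* is one with no $M_0$-successor in $B$. The block is *clean* if $|M_0[B]|=|B|-1$. In that case $M_0[B]$ consists of 2-cycles and an even path from the only entry to the only exit.

A vertex is *irregular* if it is touched, or is an entry or exit of a block that is not clean, or is an end of an arc of $M_0$ from $R\setminus Y_r$ to $C\setminus Y_c$.

Each row $v$ has a *template* $W_v$, equal to $\{v\}$ at the start of the phase. It may later be replaced by a larger set containing it. That set is always, at the time, a clean block with exit $v$, with at most $h^{18}$ vertices, none of them touched. A template remains factor-critical while it has no touched vertex.

At the start of each search, and whenever templates change, we offer all current edges that meet a touched vertex, belong to $M_0$, or lie inside a template. There are $O(nb+nh^{36})$ of them. Lemma 2.2, applied to the surviving arcs of $M_0$, then shows that there are $O(b)$ irregular vertices.

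A block is *good* if it is a template and has no touched vertex. Otherwise it is *rough*. A *target* is an untouched column in $U$ or in a good block.

**Lemma 5.1** *Consider two states of one search, with no change of templates between them. A good block $B$ of the later state is either a block of the earlier state or contained in its set $U$. In particular, the set of targets only shrinks.*

**Proof:** No offered arc is exposed in the later state. So every arc of $H$ from the earlier $Y_r$ into $B$ has its tail in $B$. If $B$ is disjoint from the earlier $Y_r$, it is therefore disjoint from the earlier $X$ by Theorem 3.1 i), and it lies in $U$.

Otherwise, take a left kernel vector of the matrix of the earlier $H$ that is non-zero somewhere on $B$. Its support lies in the earlier $Y_r$, so its restriction to $B$ is in the kernel of $T[B,B]$. As $B$ is factor-critical, this kernel is spanned by a vector with no zero entry. Thus $B$ lies in the earlier $Y_r$. It avoids $L$ and is connected by offered edges, so it lies in one block. By Theorem 3.1 iii), it equals that block. ■

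**Lemma 5.2** *Let $v\in Y_r$, and suppose $W_v$ has no irregular vertex.*

*i) If $v\in L$, then $W_v\subseteq L$.*

*ii) Let $v$ lie in a block $B$. If $B$ is clean with exit $v$, or if $W_v$ contains no entry of $B$, then $W_v\subseteq B$.*

**Proof:** Let $W=W_v$, and assume $|W|>1$. No edge inside $W$ joins two different sets among $L$, $U$ and the blocks, since it would give an exposed arc. As $W$ is connected, it suffices to show $W\cap X=\emptyset$.

Let $x\in W\cap X$. The sequence $s(x),s(s(x)),\dots$ stays in $W$ until it reaches $v$ or returns to $x$. Since $W$ has no irregular vertex, $s(x)\in Y_c$. For the same reason, the successor of a vertex of $W\cap U$ lies in $Y_c$, and hence in $U$. So $s(x)\notin U$, and $s(x)$ is the entry of a clean block $B_x$. Different vertices $x$ give different blocks.

By hypothesis, $v$ is outside $B_x$ or is its exit. So $W$ contains the whole path of $M_0[B_x]$, and it contains both or neither of the vertices of each 2-cycle of $M_0[B_x]$. Thus $|W\cap B_x|$ is odd. Deleting $W\cap X$ from $W$ therefore leaves at least $|W\cap X|$ odd components. In a factor-critical graph this forces $W\cap X=\emptyset$. ■

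### 5.2 Nodes and Repairs

Each row $v$ has two *nodes*, and each node $q$ has a set $W(q)$ of rows. The *point node* has the set $\{v\}$, and the *template node* has the set $W_v$. All rows begin the phase *live*, and may later be *retired*. The *default* node of $v$ is its template node while $v$ is live, and its point node afterwards.

Let $V'$ consist of the rows in $L$, the rows in rough blocks, and the exits of good blocks. We *choose* one node for each $v\in V'$.

- For the exit of a good block, choose the template node.
- Call any other $v\in V'$ a *misfit* if it is live, and $W_v$ has a touched vertex or is not contained in the set ($L$ or a block) to which $v$ belongs. For a misfit, choose the point node.
- For every remaining $v\in V'$, choose the default node.

Thus the set of a chosen node lies in $L$, lies in a rough block, or equals a good block.

Call a block *big* if it has more than $h^{18}$ vertices, and *small* otherwise. Whenever we compute the chosen nodes, we check whether a repair is due.

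**Repair 1.** This is due if the small rough blocks have more than $f$ vertices in all. For each small clean block $B$ with no touched vertex, whose exit $v$ satisfies $W_v\subsetneq B$, set $W_v=B$.

**Repair 2.** This is due if more than $f$ misfits lie in $L$ and the big blocks. Retire them.

**Lemma 5.3** *There are $O(h^{45})$ of these repairs in a phase. When neither is due, each of the following sets has size $O(f)$:*

*i) the entries and exits of rough blocks;*

*ii) the rows of $V'$ whose chosen node is not the default;*

*iii) the rows $v$ such that $s(v)$ exists and is not a target, and the default node of $v$ is not chosen.*

**Proof:** Suppose Repair 1 has been made $k\le2h^{45}$ times and is due again. Each vertex lies in at most $k+1$ templates. By Lemma 5.2, a small rough block becomes a template unless it, or the template of its exit, contains an irregular vertex. These exceptions have $O(b(k+1)h^{18})=O(n^{0.953})$ vertices, while $f=n^{0.955}$. So the repair raises $\sum_v|W_v|^2$ by at least $f/2$. This sum is at most $nh^{36}$. Hence Repair 1 is made at most $2h^{45}$ times.

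Repair 2 is made at most $n/f=h^9$ times. Each time, let us *pin* all irregular vertices and all entries of big blocks. These number $O(n/h^{18})$, so $O(f)$ vertices are ever pinned. By Lemma 5.2, the template of every retired row contains a pinned vertex.

Part i) holds because there are at most $n/h^{18}+f$ rough blocks and $O(b)$ irregular vertices. A row in ii) is a misfit or the retired exit of a good block. There are at most $2f$ misfits, and the good blocks with retired exits contain distinct pinned vertices.

A row $v$ in iii) that belongs to $V'$ is counted in ii). The successors of the other rows of $Y_r$ are targets. If $v\notin Y_r$, then $s(v)$ is irregular or is an entry of a rough block. ■

### 5.3 Generating the Avoidable Rows

Let $H'$ consist of $H_*$, the surviving edges of $M_0$, and the edges inside templates. Call the chosen node of $v$ a *source* if it is not the default, or if $s(v)$ is missing or touched. When no repair is due, there are $O(f)$ sources. If the chosen node of $v$ is not a source, we *link* a chosen node $q$ to it whenever $s(v)\notin W(q)$ and $H'$ has an arc from $W(q)$ to $s(v)$.

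**Lemma 5.4** *Every row of $Y_r$ lies in $W(q)$ for some node $q$ that can be reached by links from a source.*

**Proof:** Let $T'$ be the Tutte matrix of $H'$, and let $S'=T'[R,C]$. For $v\in V'$, let $W$ be the set of its chosen node. Let $k_v$ be the kernel vector of $T'[W,W]$ whose entry at $u$ is $\pm\mathrm{Pf}\,T'[W-u,W-u]$, extended by zeros to $R$. For a singleton this is a unit vector.

Consider the substitution $z_e=1$ on the surviving edges of $M_0$ and $z_e=0$ elsewhere. Let $c$ be the first vertex of the path of $M_0[W]$, which ends at $v$. After the substitution, $k_v$ is supported on every second vertex of this path, including $c$ and $v$. The vector $k_vS'$ can then be non-zero only at $s(v)$ and at the $M_0$-predecessor of $c$. It is non-zero at $s(v)$ if $s(v)$ is untouched.

Order the rows along the paths of $M_0$. The two relevant matrices are triangular after the substitution, so before it we have:

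(a) the vectors $k_v$, $v\in V'$, are linearly independent;

(b) if $V''\subseteq V'$ contains no row of a source, then the matrix $\big((k_uS')_{s(v)}\big)_{u,v\in V''}$ is non-singular.

Let $a$ be a left kernel vector of $S'$. It is supported on $Y_r$. On each good block it is a multiple of the vector $k_v$ of that block, since $H'$ has no exposed arc. The vectors with these two properties form a space of dimension $|V'|$, which contains every $k_v$. By (a), we can write $a=\sum_v\lambda_vk_v$.

Let $V''$ be the set of rows whose chosen nodes cannot be reached from a source. Then $(k_uS')_{s(v)}=0$ whenever $u\in V'\setminus V''$ and $v\in V''$. From $aS'=0$ and (b), we get $\lambda_v=0$ for all $v\in V''$. Every row of $Y_r$ is avoidable, so it lies in the support of some such $a$. The lemma follows. ■

A breadth-first search along links from the sources gives a *covering forest*, whose node sets cover $Y_r$. It takes $O(nh^{81})$ time, since $H'$ has $O(nh^{36})$ edges and each vertex lies in $O(h^{45})$ templates.

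## 6 Carrying Out a Round

**Theorem 6.1** *In a phase where $M_0$ misses at most $2b+1$ rows, each round can be performed in time $\tilde O(n^2/h)$, with $\tilde O(h^{51}n^{2.376})$ further work for the whole phase.*

### 6.1 Counting Walks

Let $\Pi$ be the set of rows on paths of $M_0$ that have fewer than $h^4$ vertices. We take two copies of each node, with *flags* 0 and 1. Flag 0 is used only in Section 6.3. We also keep a set of nodes called *hubs*, which is initially empty.

For a node $q$ and a column $x\notin W(q)$, let $m(q,x)$ be the number of arcs of $G_0$ from $W(q)$ to $x$. For $x\in W(q)$, let $m(q,x)=0$. We define two non-negative matrices.

- The matrix $A$ has the entry $m(q,s(v))$ from $(q,i)$ to $(q',i')$, where $q'$ is the default node of $v$, provided $q'$ is not a hub. Here $i'=1$ if $v\in\Pi$, and $i'=i$ otherwise.
- The matrix $N$ has the entry $m(q,x)$ from $(q,1)$ to the column $x$.

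All other entries are zero. Divide $R$ into $h$ equal parts, and write $N=N_1+\dots+N_h$ according to the part containing the tail of each arc.

We tabulate $A^j$, $A^jN$ and all $A^jN_i$ for $j\le2h$. For each flagged node $q$ and column $x$, we also tabulate the least $j\le2h$ with $(A^jN)_{qx}>0$. Call it $d(q,x)$, with $d(q,x)=\infty$ if there is none. All numbers have $O(h\log n)$ bits, so the tables take $\tilde O(h^3n^{2.376})$ time to build; see [8].

A *pass* starts from a set $Q$ of flagged nodes, its *centres*, with characteristic vector $a_0$. At each *depth* $j=0,\dots,2h$ it *tests* some columns $x$, by deciding whether $(a_jN)_x>0$. A column is tested only if it tested zero at every smaller depth. Before going to the next depth, the pass *stops* at most $k$ nodes. Let $e_{j+1}$ be the restriction of $a_jA$ to both copies of these nodes, and let $a_{j+1}=a_jA-e_{j+1}$. Then

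$$a_j=a_0A^j-\sum_{i=1}^je_iA^{j-i}. \tag{3}$$

The vector $a_j$ is non-negative. It counts the walks of length $j$ from $Q$ that have not been stopped. We never compute all of it. Call a triple $(q,x,j)$ *wasted* if $q\in Q$, $d(q,x)\le j$, and $x$ tests zero at depth $j$.

**Lemma 6.2** *A pass takes time $\tilde O(n|Q|+nh^3k)$, plus $\tilde O(h)$ for each wasted triple, plus $\tilde O(h^2|Q|+h^3k+n/h)$ for each positive test. The last term includes finding a part of $R$ that contributes to the positive test and inspecting its rows.*

**Proof:** Read $d(q,x)$ for all $q\in Q$ and all columns $x$, and sort the centres for each $x$. By (3), an entry of $e_{j+1}$ is a sum of $O(|Q|+hk)$ terms. A test needs $O(hk)$ terms, and one more for each centre with $d(q,x)\le j$. Each term costs $\tilde O(h)$. After a positive test, repeat the calculation with each $N_i$. ■

**Repair 3.** As soon as a round has met more than $n^2/h^2$ wasted triples, make all the nodes it has stopped into hubs.

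After any repair we rebuild the tables and restart the round from the current state. After Repair 1 or 2, we first empty the set of hubs. The next two subsections describe a round in which no repair occurs.

### 6.2 Arcs Into Targets

The first stage is a sequence of passes, in which all centres have flag 1. It keeps a growing digraph $D$ on nodes, initially empty.

Before each pass, add the current covering forest to $D$. Declare a node of $D$ to be a centre if it is a source of one of these forests, is a hub, or was stopped earlier in the round. Then, while some node of $D$ has distance $2h+1$ from the set of centres, take a shortest path to it. Declare the node at distance $h+1$ on this path a centre. This brings $h+1$ further nodes within distance $h$, so it happens $O(n/h)$ times in the whole stage. Distances up to $2h+1$ are maintained by breadth-first search, in which each arc of $D$ is relaxed $O(h)$ times per pass.

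The pass uses $g$ centres that have not been used before, or all of them if there are fewer. At each depth it does the following.

1. Test every column $x$ that is still a target. After a positive test, find an exposed arc into $x$ and offer its edge.
2. Recompute the chosen nodes. Stop the default nodes of the rows in Lemma 5.3 iii), except those that belong to $D$.

The stage ends after a pass that leaves no centre unused, and in which at most $g$ columns cease to be targets. There are $O(n/g)=O(h^4)$ passes.

**Lemma 6.3** *In this stage, every node in the support of a vector $a_j$ has been chosen at some time in the round. A positive test of $x$ yields an exposed arc into $x$. Once its edge is offered, $x$ is not a target.*

**Proof:** We use induction on $j$. The centres have been chosen. A positive test gives a node $q$, once chosen, and an arc $u\to x$ of $G_0$ with $u\in W(q)$ and $x\notin W(q)$. This is still an arc, since $x$ is untouched. Also $u\in Y_r$.

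If the arc were not exposed, $u$ and $x$ would share a good block $B$. By Lemma 5.1, $B$ was already a block when $q$ was chosen. Then $W(q)=B$, contrary to $x\notin W(q)$. So the part of $R$ found in Lemma 6.2 contains the tail of an exposed arc into $x$.

After the offer, $x$ is outside $Y_c$ or shares a block with that tail. By Lemma 5.1, such a block is not good. So $x$ is not a target.

Consequently, after step 1, the vector $a_jA$ is supported on default nodes of rows $v$ for which $s(v)$ is not a target. Step 2 stops all of these that are neither chosen nor in $D$. ■

Let $\sigma$ be the state before the last pass, and let $\mathcal F$ be its covering forest. Call a target of $\sigma$ *lost* if it is no longer a target after that pass, and *surviving* otherwise. At most $g$ targets are lost. By Lemma 5.1, a good block of $\sigma$ is lost entirely or survives entirely.

**Lemma 6.4** *No arc that is exposed in $\sigma$ enters a surviving target.*

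**Proof:** Let $u\to x$ be exposed in $\sigma$, where $x$ is a target. Choose $q\in\mathcal F$ with $u\in W(q)$. Then $x\notin W(q)$. A shortest path in $D$ from a centre to $q$ has length at most $2h$ and contains no other centre. None of its later nodes is therefore a hub or was ever stopped. So $q$ was in the support of some $a_j$ in the pass that used this centre. By the end of that depth, $x$ was no longer a target. ■

### 6.3 Arcs Into Rough Blocks

In the second stage everything refers to the fixed state $\sigma$. Walks inside a rough block would mask the arcs that enter it. We use the flags to hide those walks.

Call a block *open* if it is rough or lost. Initially each open block is a *group*, and $L$ is one further, *special*, group. Groups will be merged. By Lemma 6.4, no edge joins an open block to a surviving one. Hence every exposed arc into an open block comes from a group.

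At every depth, every pass of this stage stops the default nodes of the following rows $v$:

(a) the rows in Lemma 5.3 iii);

(b) the rows for which $s(v)$ is touched or lost;

(c) the rows of open blocks that are exits or belong to $\Pi$;

(d) the rows of $L\setminus\Pi$ for which $s(v)$ exists and is outside $L$.

There are $O(g)$ such rows. For (c), every piece of a path of $M_0$ inside a block ends at an exit, so the rough blocks contain $O(fh^4)$ rows of $\Pi$. For (d), an arc of $M_0$ that enters $L$ from outside has irregular ends. Indeed, if its tail is in a block then its edge has been deleted, since otherwise the reverse arc would be exposed. So there are $O(b)$ such arcs. There are also at most $n/h^4$ paths outside $\Pi$, which gives the bound.

By (a), (b) and Lemma 6.4, the walks that are not stopped visit only chosen nodes.

The centres are the nodes of $\mathcal F$ that are sources, hubs or stopped nodes, together with those whose depth in $\mathcal F$ lies in the least frequent residue class modulo $h$. Every node of $\mathcal F$ is fewer than $h$ links below its nearest centre.

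A pass *selects* some groups, never the special one. Centres whose sets lie in selected groups get flag 0, and all other centres get flag 1. The untouched columns of each selected group are tested until one of them is positive.

**Lemma 6.5** *i) The first positive test in a selected group yields an arc into it from another group.*

*ii) A selected group has a positive test if some arc enters it from a group that is not selected.*

**Proof:** i) Suppose a walk visits a node of the selected group with flag 1, and consider the first such visit. It is not the start of the walk. Since the node is not stopped, its row $v$ is outside $\Pi$, and $s(v)$ is an untouched column of the same block. So the previous node also had flag 1, and $s(v)$ was positive at a smaller depth. The first positive test therefore comes from a row of $Y_r$ outside the group. We find such a row by inspecting one part of $R$.

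ii) Let $u\to x$ be such an arc. It is exposed, so its ends are untouched. Take $q\in\mathcal F$ with $u\in W(q)$, and follow $\mathcal F$ to $q$ from the nearest centre above it. This walk is not stopped. It suffices to show that it ends with flag 1.

Suppose $u$ lies in an open block $B$. A node of $\mathcal F$ in $B$ that is not a centre has $s(v)\in B$. Its parent in $\mathcal F$ is also in $B$, since $H'$ has no exposed arc. Hence the centre is in $B$, and it has flag 1.

Suppose $u\in L$ and the centre has flag 0. Then some link of the walk passes from a block to the node of a row $v\in L$. The column $s(v)$ is adjacent in $H'$ to that block, so $s(v)\notin L$. By (d), $v\in\Pi$, and the flag becomes 1. ■

Number the groups other than the special one in binary. For each bit position and each value, run a pass that selects the groups with that value in that position. Then merge groups along the arcs found. A group containing $L$ remains special.

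Call a non-special group *active* if an arc enters it from another group. By Lemma 6.5, every active group is merged with another group. That other group is special or is itself active, because arcs between blocks can be reversed. So the number of active groups at least halves. After $O(\log^2n)$ passes, none is active.

Finally, offer the edges of all arcs found, and all edges that meet a lost target.

### 6.4 Returning to the Theorem

**Proof of Theorem 6.1:** We first check that the offers form a round. Let $u\to x$ be exposed in $\sigma$. Its ends are untouched. By Lemma 6.4, $x$ is a lost target or lies in a rough block. In the first case the edge has been offered. In the second case, $x$ ends in the special group or in the same group as $u$.

Two blocks of $\sigma$ joined by an offered edge end in one block, or both in $L$. A block entered by an offered arc from $L$ ends in $L$. So in the final state, $x\in L$ or $u$ and $x$ share a block. In every case the arc is no longer exposed.

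Next we count the hubs. A round stops $O(h^4\cdot h\cdot f+g)=O(g)$ nodes. If $(q,x,j)$ is wasted, then every walk of length at most $j$ from $q$ that would contribute to $x$ enters a stopped node. So $d(q,x)>j$ after Repair 3. Each node is a centre in $O(\log^2n)$ passes of a round. Hence Repair 3 removes $\Omega(n^2/(h^2\log^2n))$ of the $O(n^2h)$ triples with $d(q,x)\le j\le2h$, and it creates none. It is therefore made $\tilde O(h^3)$ times between two other repairs, and there are always $\tilde O(h^3g)=\tilde O(n/h)$ hubs.

By Lemma 5.3, a phase has $\tilde O(h^{48})$ repairs in all. Rebuilding the tables after each gives the stated bound for the phase. This also pays for the interrupted rounds.

Finally, apply Lemma 6.2. Wasted triples cost $\tilde O(n^2/h)$ in a round. The first stage has $O(h^4)$ passes with $k=O(f)$ and $|Q|\le g$. It uses $\tilde O(n/h)$ centres in total and has at most $n$ positive tests. Its cost is

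$$\tilde O\big(n^2/h+nh^7f+n(h^2g+n/h)\big)=\tilde O(n^2/h).$$

Each pass of the second stage has $k=O(g)$, $|Q|=\tilde O(n/h)$ and $O(g)$ positive tests, so it also costs $\tilde O(n^2/h)$. Computing the chosen nodes, forests and centres takes $O(nh^{85})=O(n^{1.425})$ time, and the round makes $O(ng)$ offers. ■

## 7 A Subquadratic Algorithm for Updating the Rank

Two reductions remain. We must allow changes of $R$ and $C$, and we must arrange that $M_0$ misses few rows. Each enlarges the graph by a constant factor, and in (2) we take $n$ to be an upper bound on the enlarged order.

**Proof of Theorem 1.1:** Keep all rows and columns of $T$. For each $v\in V$, add a vertex $v'$ that indexes only a column and a vertex $v''$ that indexes only a row. Let the edge $vv'$ be present exactly when $v\notin R$, and the edge $v''v$ exactly when $v\notin C$. Every update is now an edge update.

The new matrix has rank $rank(S)+|V\setminus R|+|V\setminus C|$. Its left kernel projects onto that of $S$, so a row of $R$ is avoidable in both matrices or in neither. A maximum factor of the new matrix has at most $|V\setmin R|+|V\setminus C|$ arcs that are not arcs of $S$, and so it restricts to a maximum factor of $S$. We begin with $R=\emptyset$, when the added edges form a maximum factor, and insert the given rows by at most $n$ updates.

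At the start of a phase, let $\kappa$ be the number of rows missed by the current maximum factor. For the duration of the phase, add $d=\max(0,\kappa-2b-1)$ vertices that index only columns and are adjacent to every row. The current factor extends to a maximum factor $M_0$ missing at most $2b+1$ rows, as required in Section 5.

Adding $d$ such columns lowers the left nullity of any set of rows by $d$, or to zero. If $d>0$, the original nullity exceeds $d$ throughout the phase. So the rank rises by exactly $d$, and the avoidable rows do not change. Deleting the arcs into the added columns turns a maximum factor into a maximum factor of the original matrix.

Divide each phase into epochs, and apply Theorems 4.1 and 6.1. The amortized time for an update is

$$\tilde O\!\left(\frac{n^2}{p}+\frac{p^5n^2}{h}+nb+\frac{h^{51}n^{2.376}}{b}\right).$$

By (2), the first two terms equal $n^{2-1/1200}$, the third is $n^{1.638}$, and the last is $n^{1.993}$. Their sum, with the logarithmic factors, is $O(n^{1.9992})$. An incomplete final phase costs no more than $b\le n$ updates. ■

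**Proof of Corollary 1.2:** Let $R=C=V$, and let $\nu$ be the size of a maximum matching. A matching with $k$ edges gives a factor with $2k$ arcs. Conversely, taking alternate arcs on the paths and cycles of a factor with $j$ arcs gives a matching with at least $j/2$ edges. So a maximum factor has $2\nu$ arcs and yields a maximum matching in $O(n)$ time.

All paths of a maximum factor therefore have even length. If such a factor misses row $v$, the matching can be chosen to miss $v$. Conversely, a maximum matching missing $v$ gives a maximum factor missing row $v$. Hence the avoidable rows are exactly the vertices missed by some maximum matching, and Theorem 1.1 applies. ■
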